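\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The largest probability of undetected error for linear codes of given
dual distance: exact values for large fields and large distances, and estimates
for large redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The largest probability of undetected error for linear codes of given minimum
distance, or of given dual distance, is governed by the maximum of the weight
distribution function over all $q$-ary linear codes of dimension $k$, distance
at least $d$ and arbitrary length. This maximum is known for $d\le 2$. We prove
two upper bounds, valid for all $q,k,d$, which contain the Singleton and
Griesmer bounds. They give the exact maximum, and all codes attaining it, when
$q\ge k+d-2$ and when $d\ge (k-1)(q-1)q^{k-1}$. For fixed $q$ and $d$, and symbol
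error probability $p$ bounded away from $(q-1)/q$, the largest probability of
undetected error for length $n$, redundancy $r$ and dual distance at least $d$
is shown to be $(1-p)^{N-O(1)}-(1-p)^n$, where $N$ is the length of a shortest
code of dimension $r$ and distance $d$. In this setting the duals of the worst
codes are shortest codes padded with zeros, for all but $O(\log x)$ of the
redundancies $r\le x$. The extended binary Golay code and the ternary Golay codes
are also shown to attain the maximum.
\end{abstract}

\section*{Upper bounds on $P_{\rm ue}(C,p)$ for codes of given distance or dual distance}

An $[n,k,d;q]$ code is a $k$-dimensional subspace $C$ of $F_q^n$ with minimum
distance \emph{at least} $d$. We write $\chi(C)$ for the set of positions where
some codeword is non-zero, $\ell(C)=|\chi(C)|$, and
$A_C(z)=\sum_{\mathbf{c}\in C}z^{w(\mathbf{c})}$. The least $n$ for which an
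$[n,k,d;q]$ code exists is denoted by $n_q(k,d)$.

On the $q$-ary symmetric channel with symbol error probability
$p\in[0,(q-1)/q]$, the probability of undetected error is (see \cite{K})
\begin{equation}
\label{pue}
P_{\rm ue}(C,p)=(1-p)^n\Bigl\{A_C\Bigl(\frac{p}{(q-1)(1-p)}\Bigr)-1\Bigr\}
=q^{k-n}A_{C^\perp}\Bigl(1-\frac{qp}{q-1}\Bigr)-(1-p)^n .
\end{equation}
The protection guaranteed by a minimum distance, or by a dual distance, is
therefore described by the function
\[
M_q(k,d;z)=\max\{A_C(z)\mid C \mbox{ is an $[n,k,d;q]$ code for some $n$}\},
\qquad z\in[0,1].
\]
Lengths up to $dq^k$ suffice here, since we may keep $d$ non-zero positions of
each non-zero codeword and delete all other positions. We call $C$
\emph{extremal at $z$} if it attains the maximum. If an extremal code has
$\ell(C)=n_q(k,d)$, then we can pad it with zeros, and both bounds obtained
from (\ref{pue}) are best possible at every length for which the codes in
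question exist.

The first part of the following theorem is in \cite[Theorem 2.51]{K}. The second
is due to Kl{\o}ve and Luo \cite{KL}, and its dual form is their bound for codes
of full support.

\begin{theorem}
\label{old}
We have $M_q(k,1;z)=(1+(q-1)z)^k$ and
\[
M_q(k,2;z)=\frac1q\bigl\{(1+(q-1)z)^{k+1}+(q-1)(1-z)^{k+1}\bigr\}.
\]
\end{theorem}

An improved upper bound for $d=3$ is given in \cite{KL2}. Here we consider
arbitrary $d$. Since $A_C(1)=q^k$ and $A_C'(1)=(q-1)q^{k-1}\ell(C)$, the left
derivative of $M_q(k,d;z)$ at $z=1$ is $(q-1)q^{k-1}n_q(k,d)$. So the problem
contains the main problem of linear coding theory, that of finding $n_q(k,d)$.
The two classical ranges where $n_q(k,d)$ is known are large $q$ and large $d$
\cite{SS,BM}. We determine $M_q(k,d;z)$ for large $q$ and for large $d$. For
large $k$, where $n_q(k,d)$ is not known in general, we estimate $M_q(k,d;z)$ in
terms of it.

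\begin{theorem}
\label{sing}
Let $m=k+d-1$. Every $[n,k,d;q]$ code $C$ satisfies
\[
A_C(z)\le f_{k,d}(z)=\sum_{i=0}^m\binom mi z^i(1-z)^{m-i}q^{\max(0,\,i-d+1)}
\]
for all $z\in[0,1]$. For $k\ge1$ and $z\in(0,1)$, equality holds if and only if
$\ell(C)=m$, that is, $C$ is an MDS code padded with zeros. In particular,
$M_q(k,d;z)=f_{k,d}(z)$ whenever $q\ge k+d-2$.
\end{theorem}

For the second bound, let $k\ge1$ and write
\[
w_j=q^j\Bigl\lceil\frac d{q^j}\Bigr\rceil,\qquad
d=sq^{k-1}-\sum_{j=0}^{k-2}a_jq^j,\qquad
s=\Bigl\lceil\frac d{q^{k-1}}\Bigr\rceil,\quad 0\le a_j\le q-1 .
\]
A \emph{point} of a vector space is a one-dimensional subspace. Choose subspaces
$U_0\subset\dots\subset U_{k-2}\subset F_q^k$ with $\dim U_j=j+1$, and for each
point $x$ of $F_q^k$ put
\begin{equation}
\label{mult}
\mu(x)=s-\sum_{j:\,x\subseteq U_j}a_j .
\end{equation}
If $\sum_j a_j\le s$, let $G_{k,d}$ be the code whose generator matrix has
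$\mu(x)$ columns spanning $x$, for each $x$. This is the Solomon--Stiffler
construction \cite{SS}, applied to nested subspaces.

\begin{theorem}
\label{gries}
Every $[n,k,d;q]$ code $C$ satisfies
\[
A_C(z)\le g_{k,d}(z)=1+(q-1)\sum_{j=0}^{k-1}q^{k-1-j}z^{w_j}
\]
for all $z\in[0,1]$. For $z\in(0,1)$, equality holds if and only if
$\sum_ja_j\le s$ and $C$ is equivalent to $G_{k,d}$ padded with zeros. In
particular, $M_q(k,d;z)=g_{k,d}(z)$ whenever $d\ge(k-1)(q-1)q^{k-1}$.
\end{theorem}

Thus, for every $q$ and $k$, only finitely many distances remain open.

Next we fix $q$ and $d$. Put $\rho(k)=n_q(k,d)-k$, with $\rho(0)=0$. For
$z\in(0,1)$ define $\delta(k,z)$ by
\[
M_q(k,d;z)=q^k\Bigl(\frac{1+(q-1)z}{q}\Bigr)^{n_q(k,d)-\delta(k,z)} .
\]

\begin{theorem}
\label{large}
Fix $q$, $d\ge2$ and $z_0\in(0,1)$.

\noindent{\rm a)} There is a constant $K$ such that $0\le\delta(k,z)\le K$ for
all $k$ and all $z\in[z_0,1)$.

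\noindent{\rm b)} For every $\varepsilon>0$ there are an integer $L$ and a number
$z_1<1$ with the following property. Let $z\in[z_0,1)$, and suppose that
\[
{\rm (i)}\ \ k\ge L \mbox{ and }\rho(k-L)=\rho(k),
\qquad\mbox{or}\qquad {\rm (ii)}\ \ z\ge z_1 .
\]
Then $\delta(k,z)\le\varepsilon$, and every code $C$ that is extremal at $z$ has
$\ell(C)=n_q(k,d)$. Condition {\rm (i)} holds for all but $O(\log x)$ of the
dimensions $k\le x$.
\end{theorem}

To see what this means for error detection, fix $p_0<(q-1)/q$, let
$0<p\le p_0$, and let $n\ge N=n_q(r,d)$. By (\ref{pue}), the maximum over all
codes of length $n$, redundancy $r$ and dual distance at least $d$ satisfies
\[
(1-p)^{N}-(1-p)^n\ \le\ \max_C P_{\rm ue}(C,p)\ \le\ (1-p)^{N-K}-(1-p)^n .
\]
The lower bound comes from the dual of a padded shortest code, see (\ref{nu})
below. For all but $O(\log x)$ of the redundancies $r\le x$, and for every $r$
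when $p$ is below a constant independent of $r$, we can replace $K$ by
$\varepsilon$, and all the worst codes are of this form.

Theorem \ref{large} does not say which shortest code is extremal, unless there
is only one. For example, it shows that for large $m$ the $q$-ary Hamming code of
redundancy $m$ is the only extremal code at each $z\in[z_0,1)$, up to equivalence
and padding. For some other classical codes we can cover every $z$.

\begin{theorem}
\label{golay}
The following codes are extremal at every $z\in[0,1]$.

\noindent{\rm a)} Every $[n,k,d;q]$ code meeting the Griesmer bound, where
$k\ge2$, $d\le q^2$ and $d\equiv0$ or $-1\pmod q$. This includes the
$[11,6,5;3]$ and $[12,6,6;3]$ Golay codes and the $[q^2+1,4,q^2-q;q]$ ovoid
codes.

\noindent{\rm b)} The $[24,12,8;2]$ Golay code.
\end{theorem}

\section*{Proof of Theorem \ref{sing}}

For $i\in\chi(C)$, let $C_i=\{\mathbf{c}\in C\mid c_i=0\}$. This subcode has
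dimension $k-1$. The next lemma integrates the double counting familiar from the
Johnson bound.

\begin{lemma}
\label{ode}
Let $C$ have dimension $k\ge1$, let $0<\lambda\le\ell(C)$, and let $F$ be a
polynomial with $F(1)\ge q^k$. Suppose that
\[
A_{C_i}(z)\le F(z)-\frac z\lambda F'(z)
\]
for all $i\in\chi(C)$ and $z\in[0,1]$. Then $A_C(z)\le F(z)$ on $[0,1]$. If
$\lambda<\ell(C)$, the inequality is strict on $(0,1)$.
\end{lemma}
\begin{IEEEproof}
Put $\ell=\ell(C)$. A codeword of weight $w$ lies in $\ell-w$ of the codes $C_i$.
Hence
\begin{equation}
\label{short}
A_C-\frac z\lambda A_C'\ \le\ A_C-\frac z\ell A_C'
\ =\ \frac1\ell\sum_{i\in\chi(C)}A_{C_i}\ \le\ F-\frac z\lambda F' .
\end{equation}
This says that $z^{-\lambda}(F-A_C)$ has a non-positive derivative on $(0,1]$.
Its value at $1$ is non-negative, so it is non-negative throughout. If
$\lambda<\ell$, the derivative is negative, since $A_C'>0$.
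\end{IEEEproof}

We now prove Theorem \ref{sing}.
\begin{IEEEproof}
The operator $F\mapsto F-\frac zmF'$ maps $\binom miz^i(1-z)^{m-i}$ to
$\binom{m-1}iz^i(1-z)^{m-1-i}$ for $i<m$, and maps $z^m$ to $0$. Therefore
\[
f_{k,d}-\frac zm f_{k,d}'=f_{k-1,d},\qquad f_{k,d}(1)=q^k,\qquad f_{0,d}=1 .
\]
By the Singleton bound, $\ell(C)\ge m$ when $k\ge1$. Induction on $k$ and Lemma
\ref{ode} with $\lambda=m$ give $A_C\le f_{k,d}$, with strict inequality on
$(0,1)$ if $\ell(C)>m$.

If $\ell(C)=m$, then each $C_i$ is zero or has $\ell(C_i)=m-1$. By induction we
have equality throughout (\ref{short}), and so $A_C=f_{k,d}$. Finally, MDS codes
of length $m$ exist when $m\le q+1$.
\end{IEEEproof}

\section*{Proof of Theorem \ref{gries}}

The code $C$ has $v_k=(q^k-1)/(q-1)$ points. The weight of a point is the weight
of its non-zero vectors. For a set $T$ of points, let $w(T)$ be the sum of their
weights.

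Since $w_j$ is the least multiple of $q^j$ that is at least $d$, we have
$w_0\le w_1\le\cdots$. Let $S_k$ be the continuous piecewise linear function on
$[0,v_k]$ with $S_k(0)=0$ whose $j$th piece has slope $w_j$ on an interval of
length $q^{k-1-j}$, for $j=0,\dots,k-1$. It is convex, and for $k\ge2$
\begin{equation}
\label{scale}
S_k(x)=qS_{k-1}(x/q)\qquad\mbox{for }0\le x\le v_k-1=qv_{k-1}.
\end{equation}

\begin{lemma}
\label{major}
Every set $T$ of points of an $[n,k,d;q]$ code satisfies $w(T)\ge S_k(|T|)$.
\end{lemma}
\begin{IEEEproof}
If $T$ contains all points, then the Griesmer bound
$\ell(C)\ge\sum_{j<k}\lceil d/q^j\rceil$ (see \cite{SS}) gives
\[
w(T)=q^{k-1}\ell(C)\ge\sum_{j=0}^{k-1}q^{k-1-j}w_j=S_k(v_k).
\]
This also settles the case $k=1$, and we continue by induction.

Let $k\ge2$ and let $P=\langle\mathbf{p}\rangle$ be a point outside $T$. Choose
a linear form $\phi$ on $C$ uniformly at random subject to $\phi(\mathbf{p})=1$.
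Its kernel $H$ is an $[n,k-1,d;q]$ code. For $\mathbf{c}\notin P$ the value
$\phi(\mathbf{c})$ is uniform, so each point of $T$ lies in $H$ with probability
$1/q$. Write $T_H$ for the set of points of $T$ in $H$. By induction, Jensen's
inequality and (\ref{scale}),
\begin{equation}
\label{jensen}
w(T)=q\,{\rm E}\,w(T_H)\ge q\,{\rm E}\,S_{k-1}(|T_H|)
\ge qS_{k-1}(|T|/q)=S_k(|T|).
\end{equation}
\end{IEEEproof}

\begin{lemma}
\label{flag}
Suppose that $A_C=g_{k,d}$ as polynomials, and that $w_{j-1}<w_j$, where
$1\le j\le k-1$. Then the points of weight at least $w_j$ are the points of a
subcode of dimension $k-j$.
\end{lemma}
\begin{IEEEproof}
Let $B$ be the set of these points and let $T$ be its complement. Then
$|B|=v_{k-j}$ and $w(T)=S_k(|T|)$. If $j=k-1$, then $B$ is a single point. So let
$j\le k-2$.

For any $P\in B$ we have equality in (\ref{jensen}). The slope of $S_{k-1}$
increases from $w_{j-1}$ to $w_j$ at $|T|/q=\sum_{i<j}q^{k-2-i}$. Hence some
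supporting line touches the graph only there, and equality forces $|T_H|$ to be
constant.

Consider the lines (two-dimensional subcodes) $\Lambda$ through $P$, and let
$t_\Lambda$ be the number of points of $T$ on $\Lambda$. The point $H\cap\Lambda$
is uniform among the $q$ points of $\Lambda$ other than $P$. For two different
lines these random points are independent, since the lines span a space of
dimension three. Therefore
\[
0={\rm Var}\,|T_H|=\sum_\Lambda\frac{t_\Lambda(q-t_\Lambda)}{q^2}.
\]
If $\Lambda$ contains a second point of $B$, then $t_\Lambda<q$, and so
$t_\Lambda=0$. Thus $B$ contains the line through any two of its points.
\end{IEEEproof}

We now prove Theorem \ref{gries}.
\begin{IEEEproof}
By continuity we may assume $z\in(0,1)$. Put $v=v_k$. Let $u_1\le\dots\le u_v$ be
the weights of the points of $C$. Let $u_1^*\le\dots\le u_v^*$ be the sequence
formed by $q^{k-1-j}$ copies of $w_j$ for each $j<k$. By Lemma \ref{major},
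\[
\Delta_i=\sum_{l\le i}(u_l-u_l^*)\ge0\qquad\mbox{for all }i.
\]
Put $b_i=-z^{u_i}\ln z$ and $b_{v+1}=0$. This sequence is non-increasing. The
function $u\mapsto z^u$ is strictly convex, so
$z^{u_i^*}-z^{u_i}\ge b_i(u_i-u_i^*)$, with equality only if $u_i=u_i^*$. Summing
by parts, as in the Tomi\'c--Weyl inequality, we get
\[
\frac{g_{k,d}(z)-A_C(z)}{q-1}\ge\sum_{i=1}^v b_i(u_i-u_i^*)
=\sum_{i=1}^v(b_i-b_{i+1})\Delta_i\ge0 .
\]
This proves the bound, and shows that equality at one $z\in(0,1)$ implies
$A_C=g_{k,d}$.

It remains to find the codes with $A_C=g_{k,d}$. The case $k=1$ is clear, so let
$k\ge2$. For any real function $\mu$ on the points of $F_q^k$, put
$W_\mu(\mathbf{y})=\sum_{x\not\perp\mathbf{y}}\mu(x)$. If $\mu$ counts the columns
of a generator matrix, this is the weight of the codeword with message
$\mathbf{y}$. The function $W_\mu$ determines $\mu$, since
\[
\sum_{\mathbf{y}\in F_q^k}W_\mu(\mathbf{y})
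-q\sum_{\mathbf{y}\perp x}W_\mu(\mathbf{y})=(q-1)q^{k-1}\mu(x).
\]
Now let $\mu$ be given by (\ref{mult}). Put $V_0=F_q^k$, $V_k=\{\mathbf{0}\}$, and
$V_j=U_{j-1}^\perp$ for $0<j<k$. For $\mathbf{y}\in V_j\setminus V_{j+1}$ we have
\[
W_\mu(\mathbf{y})=sq^{k-1}-\sum_{i\ge j}a_iq^i=d+\sum_{i<j}a_iq^i=w_j ,
\]
because this number is a multiple of $q^j$ in $[d,d+q^j)$. Hence, when
$\sum_ja_j\le s$, the code $G_{k,d}$ has dimension $k$, distance $d$ and weight
distribution function $g_{k,d}$.

Conversely, let $A_C=g_{k,d}$. The subcodes of Lemma \ref{flag} form a chain.
Refine it to a full flag, and choose a generator matrix for which this flag
corresponds to $V_0\supset\dots\supset V_k$. The weight function of $C$ is then
$W_\mu$, so the non-zero columns are counted by (\ref{mult}). In particular
$s-\sum_ja_j=\mu(U_0)\ge0$, and $C$ is equivalent to $G_{k,d}$ padded with zeros.

Finally, $d\ge(k-1)(q-1)q^{k-1}$ implies $s\ge(k-1)(q-1)\ge\sum_ja_j$.
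\end{IEEEproof}

\section*{Proof of Theorem \ref{large}}

We split a code into a part of high rate and a part of low rate. The splitting
is one step of the canonical filtration of a linear code, see Randriambololona
\cite{R}. The idea of bounding a generating function along such a filtration is
taken from the work of Regev and Stephens-Davidowitz \cite{RS} on lattices. Each
part is estimated through its generalized Hamming weights
\[
d_j(D)=\min\{\ell(D')\mid D'\subseteq D,\ \dim D'=j\},
\]
by a continuous-time form of the method that Didier \cite{D} used for the erasure
channel.

Let $D$ be a code of dimension $r$. Give its positions independent exponential
times of mean $1$. Let $D_t$ be the subcode that vanishes in all positions whose
time is at most $t$, and put $J_t=\dim D_t$. Let $X_1,X_2,\dots$ denote
independent exponential variables of mean $1$.

\begin{lemma}
\label{death}
{\rm a)} $A_D(e^{-t}y)={\rm E}\,A_{D_t}(y)$.

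\noindent{\rm b)} If $1\le j\le r$ and $0<\lambda_i\le d_i(D)$ for
$j\le i\le r$, then
\[
\Pr(J_t\ge j)\le\Pr\Bigl(\sum_{i=j}^rX_i/\lambda_i>t\Bigr).
\]

\noindent{\rm c)} If $d_j(D)\ge2j$ for all $j$, then
$A_D(y)\le(1+(q-1)y^2)^r$ for $y\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
A codeword of weight $w$ lies in $D_t$ with probability $e^{-tw}$. This gives a).

The code $D_t$ changes exactly when the time of a position in its support
arrives, and its dimension then drops by one. Let $\ell_i\ge d_i(D)$ be its
support size while it has dimension $i$. By lack of memory, the time spent in
dimension $i$ is $X_i/\ell_i$, where $X_i$ is exponential of mean $1$ and
independent of the past. This gives b).

For $\lambda_i=2i$, the right side in b) is the probability that at least $j$ of
$r$ independent exponential times of mean $1/2$ exceed $t$. So $J_t$ is
stochastically dominated by a binomial variable with parameters $r$ and
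$e^{-2t}$. Since $A_D(e^{-t})={\rm E}\,q^{J_t}$, we get c).
\end{IEEEproof}

The function $\rho$ is non-decreasing (shorten a code) and subadditive (take a
direct sum). By the Gilbert--Varshamov bound there is a constant
$c_1=c_1(q,d)>0$ such that
\begin{equation}
\label{gv}
\rho(k)\le c_1\ln(k+1).
\end{equation}
Hence $\rho$ increases at only $O(\log x)$ integers up to $x$. This proves the
last sentence of the theorem.

For $z\in(0,1)$ put
\[
\theta=\frac{1-z}{1+(q-1)z},\qquad \beta=1+(q-1)\theta=\frac q{1+(q-1)z}.
\]
For a code $C$ define $\nu(C)$ by $A_C(z)=|C|\,\beta^{-\nu(C)}$. If $C$ has length
$n$, the MacWilliams identity gives
\begin{equation}
\label{nu}
\nu(C)=n-\log_\beta A_{C^\perp}(\theta)\le n .
\end{equation}

Now let $C$ be an $[n,k,d;q]$ code. Choose a subcode $B$, possibly zero, that
maximizes $2\dim B-\ell(B)$. Let $Q$ be obtained from $C$ by deleting the
positions in $\chi(B)$. We regard $B$ as a code of length $b=\ell(B)$, and put
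\[
k_1=\dim B,\qquad k_2=k-k_1,\qquad a=b-k_1-\rho(k_1)\ge0 .
\]

\begin{lemma}
\label{split}
{\rm a)} $\dim Q=k_2$, $\ell(C)=b+\ell(Q)$, and $\nu(C)\ge\nu(B)+\nu(Q)$.

\noindent{\rm b)} $d_j(Q)\ge2j$ and $d_j(B^\perp)\ge2j$ for all $j$.

\noindent{\rm c)} Let $h$ be an integer with $0\le h\le k_1$ and
$\rho(k_1-h)=\rho(k_1)$. Then, for $1\le i\le\rho(k_1)$,
\[
d_{a+i}(B^\perp)\ge m_i(h),\qquad\mbox{where } m_i(h)=\max\{h+1,\ e^{i/c_1}-1\}.
\]
\end{lemma}
\begin{IEEEproof}
By maximality, $B$ contains every codeword supported in $\chi(B)$. Hence
$\dim Q=k_2$, and clearly $\ell(C)=b+\ell(Q)$. The codewords of $C$ above a given
word of $Q$, restricted to $\chi(B)$, form a coset $\mathbf{x}+B$. If $\psi$ is a
non-trivial additive character of $F_q$, Poisson summation gives
\[
\sum_{\mathbf{c}\in\mathbf{x}+B}z^{w(\mathbf{c})}
=\frac{(1+(q-1)z)^b}{|B^\perp|}
\sum_{\mathbf{u}\in B^\perp}\psi(\mathbf{u}\cdot\mathbf{x})\,\theta^{w(\mathbf{u})}
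\le A_B(z).
\]
So $A_C(z)\le A_B(z)A_Q(z)$, and a) follows.

A $j$-dimensional subcode of $Q$ with support size $m$ lifts to a subcode of $C$
with dimension $k_1+j$ and support size $b+m$. By maximality, $m\ge2j$.

Next take a $j$-dimensional subcode of $B^\perp$ with support $U$ of size
$m=d_j(B^\perp)$. The restriction of $B$ to $U$ has dimension at most $m-j$. So
the subcode $B_0$ of $B$ that vanishes on $U$ satisfies
\begin{equation}
\label{b0}
k_0=\dim B_0\ge k_1-m+j,\qquad \ell(B_0)\le b-m .
\end{equation}
By maximality, $2(k_1-m+j)-(b-m)\le2k_1-b$, that is, $m\ge2j$. This proves b).

Let $j=a+i$. From (\ref{b0}) we get $k_1-k_0\le m$ and
\[
\rho(k_0)\le\ell(B_0)-k_0\le b-k_1-j=\rho(k_1)-i .
\]
By subadditivity and (\ref{gv}), $i\le\rho(k_1-k_0)\le c_1\ln(m+1)$. Moreover
$\rho(k_0)<\rho(k_1-h)$, so $k_0<k_1-h$ and $m>h$. This proves c).
\end{IEEEproof}

Let $\theta_0<1$ be the value of $\theta$ at $z_0$. Put
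$t_0=-\frac14\ln\theta_0$ and
\[
R(h)=\sum_{l\ge1}l\,q^l\exp\Bigl(-\frac{t_0\,m_l(h)}{2l^2}\Bigr).
\]
Since $m_l(0)$ grows exponentially in $l$, the sum $R(0)$ is finite. By dominated
convergence, $R(h)\to0$ as $h\to\infty$. Finally, put
$\alpha=1+(q-1)\theta^{3/2}$ and $\sigma=\log_\beta\alpha$.

\begin{lemma}
\label{core}
Let $z\in[z_0,1)$ and let $h$ be as in Lemma \ref{split} {\rm c)}. Then
$\nu(B)\ge b-\sigma\,(a+R(h))$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{death} to $D=B^\perp$, which has dimension $a+\rho(k_1)$. Choose
$t$ with $e^{-t}=\theta^{1/4}$. Then $t\ge t_0$. Every subcode of $D$ inherits the
inequalities $d_j\ge2j$. So parts a) and c) give
\[
A_D(\theta)={\rm E}\,A_{D_t}(\theta^{3/4})\le{\rm E}\,\alpha^{J_t}.
\]
We have $\sum_{l\ge1}1/(2l^2)<1$. Hence part b), Lemma \ref{split} c) and the
union bound give, for $i\ge1$,
\[
\Pr(J_t\ge a+i)\le\sum_{l\ge i}\Pr\Bigl(\frac{X_{a+l}}{m_l(h)}>\frac{t_0}{2l^2}\Bigr)
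=\sum_{l\ge i}\exp\Bigl(-\frac{t_0\,m_l(h)}{2l^2}\Bigr).
\]
It follows that $\sum_{i\ge1}q^i\Pr(J_t\ge a+i)\le R(h)$. Since $1<\alpha\le q$
and $1-1/\alpha\le\ln\alpha$, we obtain
\[
{\rm E}\,\alpha^{J_t}
\le\alpha^a\Bigl\{1+\Bigl(1-\frac1\alpha\Bigr)\sum_{i\ge1}\alpha^i\Pr(J_t\ge a+i)\Bigr\}
\le\alpha^a\bigl(1+R(h)\ln\alpha\bigr)\le\alpha^{a+R(h)}.
\]
The lemma now follows from (\ref{nu}).
\end{IEEEproof}

We now prove Theorem \ref{large}.
\begin{IEEEproof}
Let $N=n_q(k,d)$, and let $C$ be extremal at $z\in[z_0,1)$. Then
$\nu(C)=N-\delta$, where $\delta=\delta(k,z)$. Applying (\ref{nu}) to a shortest
code shows that $\delta\ge0$.

By Lemma \ref{split} b) and Lemma \ref{death} c),
\[
\nu(Q)\ge\tau k_2,\qquad\mbox{where }\tau=\log_\beta\frac q{1+(q-1)z^2}.
\]
On $[z_0,1)$ the functions $\sigma$ and $\tau$ are continuous and satisfy
$0<\sigma<1<\tau$. As $z\to1$ they tend to $0$ and $2$, respectively. So there is
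a constant $c>0$ with $\sigma\le1-c$ and $\tau\ge1+c$ on $[z_0,1)$. Lemmas
\ref{split} a) and \ref{core} give $\nu(C)\ge k+\rho(k_1)+c(a+k_2)-R(h)$, that
is,
\begin{equation}
\label{key}
0\le\delta\le\rho(k)-\rho(k_1)-c(a+k_2)+R(h).
\end{equation}
We can always take $h=0$. Moreover,
$\rho(k)-\rho(k_1)\le\rho(k_2)\le c_1\ln(k_2+1)$. Hence (\ref{key}) gives
constants $K$ and $K_1$, depending only on $q,d,z_0$, such that
\[
\delta\le K,\qquad a\le K_1,\qquad k_2\le K_1 .
\]
This proves a). We take $K_1$ to be an integer.

For b), choose $h$ with $R(h)<\min(c,\varepsilon)$ and put $L=K_1+h$. If (i)
holds, then $\rho$ is constant from $k-L$ to $k$. So
$\rho(k_1-h)=\rho(k_1)=\rho(k)$, and (\ref{key}) becomes
\[
0\le\delta\le R(h)-c(a+k_2).
\]
Therefore $\delta\le\varepsilon$ and $a=k_2=0$. The latter means that
$\ell(C)=b=N$.

For (ii), put $K_2=K_1+\rho(K_1)$. Then $b\ge k_1+\rho(k_1)\ge N-K_2$. Let
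$u=\min\{\ell(Q),K_2+1\}$, and note that $u\ge k_2$. Restrict $Q$ to $u$ positions
of its support that include an information set, and call the result $Q_0$. Then
$|Q_0|=|Q|$ and $A_Q(z)\le A_{Q_0}(z)$. Since $Q_0$ has full support, its dual has
no word of weight one. By (\ref{nu}),
\[
\nu(Q)\ge\nu(Q_0)\ge u-\log_\beta(1+q^{K_2+1}\theta^2).
\]
Together with Lemmas \ref{split} a) and \ref{core}, this gives
\[
N\ge\nu(C)\ge b+u-\eta(z),\qquad
\eta(z)=\sigma\,(K_1+R(0))+\log_\beta(1+q^{K_2+1}\theta^2).
\]
The function $\eta$ does not depend on $k$, and it tends to $0$ as $z\to1$. Choose
$z_1$ such that $\eta(z)<\min(1,\varepsilon)$ for $z\ge z_1$. For such $z$ the
integer $b+u$ is at most $N$. Then $u\le K_2$, so $u=\ell(Q)$ and
$\ell(C)=b+u\le N$. Hence $\ell(C)=N$ and $\delta\le\eta(z)<\varepsilon$.
\end{IEEEproof}

\section*{Proof of Theorem \ref{golay}}

Let $D$ be a code of length $n$, with $A_w(D)$ words of weight $w$. For each set
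of $m$ positions take the subcode of all words supported in that set. The average
of their weight distribution functions is
\[
A_D^{(m)}(z)=\sum_wA_w(D)\binom mw\binom nw^{-1}z^w .
\]
From this description and this formula we see that
\begin{equation}
\label{avg}
A_D^{(m)}(1)\ge q^{\dim D-n+m},\qquad
A_D^{(m)}-\frac zm\bigl(A_D^{(m)}\bigr)'=A_D^{(m-1)},\qquad A_D^{(n)}=A_D .
\end{equation}

\begin{IEEEproof}
a) Let $D$ be the given code. Write $d=sq-a_0$ with $a_0\in\{0,1\}$. For $j\ge2$
the Griesmer bound for dimension $j$ is $n_j=d+s+j-2$, and $n=n_k$. Put
$F_j=A_D^{(n_j)}$. We claim that $M_q(j,d;z)\le F_j(z)$ for $2\le j\le k$.

Every set of $n_2$ positions supports a two-dimensional subcode of $D$. By the
Griesmer bound, its generator matrix has $n_2=s(q+1)-a_0$ non-zero columns. Each
of the $q+1$ points occurs at most $n_2-d=s$ times among them. So the subcode is
equivalent to $G_{2,d}$. Hence $F_2\ge g_{2,d}$, and the claim for $j=2$ follows
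from Theorem \ref{gries}. For $j>2$ it follows by induction from (\ref{avg}) and
Lemma \ref{ode} with $\lambda=n_j$. Since $F_k=A_D$, this proves a).

b) Let $G$ be the extended Golay code. We use standard facts from \cite{MS}: the
code is unique, its group is $5$-transitive, its words of weight $8$ form a
Steiner system $S(5,8,24)$, and
\[
A_G(z)=1+759z^8+2576z^{12}+759z^{16}+z^{24}.
\]
We also use the theorem of Dodunekov and Encheva \cite{DE} that, for
$6\le j\le11$, every $[j+12,j,8;2]$ code is equivalent to $G$ shortened in $12-j$
positions.

Let $D$ be $G$ with one zero position appended, and put $F_j=A_D^{(j+13)}$. We
claim that $M_2(j,8;z)\le F_j(z)$ for $5\le j\le12$. Computing the coefficients
of $z^8$ and $z^{12}$ gives
\[
F_5(z)\ge1+30z^8+9z^{12},\qquad F_6(z)\ge1+53z^8+24z^{12}.
\]
Since $g_{5,8}(z)=1+30z^8+z^{16}$, Theorem \ref{gries} gives the claim for $j=5$.

Let $C$ have dimension $j\ge6$ and distance at least $8$. If $\ell(C)\ge j+13$,
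then $A_C\le F_j$ by induction, (\ref{avg}) and Lemma \ref{ode} with
$\lambda=j+13$. Otherwise we may assume that $C$ is $G$ shortened in $12-j$
positions. For $j\ge7$, transitivity gives $A_C=A_G^{(j+12)}$. This is at most
$F_j$, because
\[
\binom mw\binom{24}w^{-1}\le\binom{m+1}w\binom{25}w^{-1}\qquad\mbox{for }w\le m\le24 .
\]
For $j=6$, inclusion and exclusion in the Steiner system gives
\[
A_8(C)\le759-6\cdot253+15\cdot77-20\cdot21+15\cdot5-6+1=46 .
\]
All other non-zero weights are at least $12$, so
$A_C(z)\le1+46z^8+17z^{12}\le F_6(z)$. This proves the claim, and $F_{12}=A_G$.
\end{IEEEproof}

\section*{On some older bounds}

For $d=1$ and $d=2$, the binomial theorem turns $f_{k,d}$ into the two formulas
of Theorem \ref{old}. For every $d$, the bounds of Theorems \ref{sing} and
\ref{gries} are equalities at $z=1$. Comparing derivatives there returns
\[
\ell(C)\ge k+d-1\qquad\mbox{and}\qquad
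\ell(C)\ge\sum_{j=0}^{k-1}\Bigl\lceil\frac d{q^j}\Bigr\rceil .
\]
In this sense the two theorems extend the Singleton and Griesmer bounds from the
length to the whole weight distribution function.

A systematic generator matrix gives the simple bound
\begin{equation}
\label{simple}
A_C(z)\le1+\sum_{i=1}^k\binom ki(q-1)^iz^{\max(i,d)},
\end{equation}
compare \cite[Theorem 2.51]{K} and the last section of \cite{KL}. For fixed $q$,
$d$ and $z\in(0,1)$, the right side is asymptotic to $(1+(q-1)z)^k$. Theorem
\ref{large} shows that the true maximum is smaller by a factor of order
$\beta^{\rho(k)}$. For $q=2$, the sphere packing bound and the BCH codes give
$\rho(k)=t\log_2k+O(1)$ with $t=\lfloor(d-1)/2\rfloor$. Hence, for all fixed $d$
and $z\in(0,1)$,
\[
M_2(k,d;z)=\Theta\Bigl((1+z)^k\,k^{-t(1-\log_2(1+z))}\Bigr),
\]
and (\ref{simple}) is too large by a power of $k$ whenever $d\ge3$.

MDS codes and Golay codes are known to \emph{minimize} the probability of
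undetected error among codes of their own length and size \cite{AB,CZ}. By
Theorems \ref{sing} and \ref{golay}, MDS codes and the three Golay codes listed
there also \emph{maximize} $A_C(z)$ among linear codes of their own dimension and
distance.

Finally, some exceptional dimensions are necessary in Theorem \ref{large} b). For
$d\ge3$ there are infinitely many $k$ with $\rho(k)>\rho(k-1)$. For these,
\[
M_q(k,d;z)\ge M_q(k-1,d;z)\ge q^{k-1}\beta^{2-n_q(k,d)} .
\]
So $\delta(k,z)\ge2-\log_\beta q$, which is positive for $z<1/(\sqrt q+1)$. We do
not know whether the extremal codes must be shortest codes in the exceptional
dimensions, or when $z$ tends to $0$ as $k$ grows.

\end{document}
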